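\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\PL}{\mathrm{PL}}
\newcommand{\DC}{\mathrm{DC}}

\title{A Polynomial Gap between Bounded and Unbounded Depth\\ under Path-based Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the function space of deep residual networks, defined by a path-based norm, is polynomially larger than that of networks of any fixed depth. For every dimension $d\ge2$ and every $\eta>0$, there is a function of finite norm whose $\epsilon$-approximation at depth $o(\log(1/\epsilon))$ requires norm $\epsilon^{-(d-1)/(d+1)+\eta}$, whatever the width. In the plane the exponent $1/3$ is optimal. We also show that the residual network space misses a Lipschitz convex function of two variables by a polynomial margin. The results hold for every non-affine activation whose derivative has bounded variation, including ReLU, tanh and GELU.
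\end{abstract}

\section{Introduction}

A norm on the parameters of a network determines a function space, consisting of the functions that can be approximated arbitrarily well while the norm stays bounded. These are the targets for which norm-based generalization bounds give size-independent guarantees. Li, Ma and Wu \cite{LMW} constructed such a norm for residual networks with general activation functions. It sums over all paths and charges a weight $c$ for each neuron that a path crosses. They suggested two ways to obtain a function space: let the width grow at a fixed depth, or let the depth grow as well. The analysis of these spaces, and hence of what residual networks gain from depth, was left open.

There are reasons to expect a small gain. In one dimension, the ReLU spaces of all depths coincide \cite{NN}. The oscillating functions behind the classical depth separations have a large path norm at every depth. In the plane, counting arguments also fail, because the metric entropy exponent at a large fixed depth is arbitrarily close to that at unbounded depth (Remark \ref{rem:count}).

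We prove that there is nevertheless a polynomial gap, which does not shrink as the fixed depth grows. The proof has two steps. First, we construct a Cantor set of dimension one such that every hyperplane meets very few of its cells. Second, we show that a neuron inherits this property from its input, up to a constant factor. A network of small depth must therefore pay almost separately for every cell on which it bends. A deep network can instead map all cells onto one another, one generation per layer.

\subsection{Our contribution}

Let $\cB_L$ be the space at depth $L$, and $\cD_c$ the space at unbounded depth with weight $c$. Let $\DC$ be the space of differences of Lipschitz convex functions. If $c$ exceeds a constant $\gamma_*(\sigma)$, which equals $1$ for ReLU, then
\[
\textstyle\bigcup_L\cB_L\subset\cD_c\subset\DC .
\]
This covers all the weights used in \cite{LMW,EMWa}. We show that both inclusions are polynomially strict for $d\ge2$. Put $\kappa_d=(d-1)/(d+1)$.

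\begin{itemize}
\item Some function in $\cD_c$ needs norm $\epsilon^{-\kappa_d+\eta}$ at every fixed depth (Theorem \ref{thm:gap}). It needs the same norm at unbounded depth if $c$ is replaced by a large enough constant. Thus the weight, which \cite{LMW} introduced to make a Rademacher estimate work, changes the function space.
\item In the plane, norm $\epsilon^{-1/3-\eta}$ at a fixed depth suffices for every function in $\DC$ (Theorem \ref{thm:upper}). So the exponent $\kappa_2=1/3$ is exact. For the regularized estimator of \cite{LMW}, the gap separates the rates $n^{-1/2}$ and $n^{-3/7-\eta}$ (Corollary \ref{cor:risk}).
\item One Lipschitz convex function needs a polynomially large norm at all depths, for every $c>\gamma_*(\sigma)$ (Theorem \ref{thm:convex}).
\end{itemize}

\subsection{Related work}

Path norms for ReLU networks go back to \cite{NTS}, and the weighted version for residual networks to \cite{EMWa}. The associated spaces were studied in \cite{EMWu,EW} for ReLU and in \cite{NN} for general activations. Lower bounds valid at every depth have been obtained from Rademacher complexity \cite{EW,JWY} and from restrictions to lines \cite{HCC,NN}.

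Under norm constraints, two hidden layers were separated from one in \cite{OWSS,EW2,POWSS}. The closest result is due to Maiale \cite{Mai}, who obtained a polynomial separation in every fixed dimension $d\ge2$. For example, a function on the disk has bounded norm with two hidden layers and needs norm $\epsilon^{-1/49}$ with one. Theorem \ref{thm:gap} holds against all fixed depths with a single exponent. The depth hierarchies in \cite{Tel,Saf} concern the number of neurons, which is unrestricted here.

Several tools are borrowed. The replacement of an activation by a small ReLU network is from \cite{LMW}, and the reverse passage is a ridgelet reconstruction \cite{Can}. The stability of $\DC$ under composition is classical \cite{Har}. Our multiscale sums are variants of those of Dorronsoro and Jones \cite{Dor,Jon}. Random fractals with thin linear slices appear in \cite{SS}, and self-similar series as targets for deep networks in \cite{DDFHP}. Lemma \ref{lem:lip} modulates a periodic function by a coarser one, in the spirit of \cite{Mai}. Lemma \ref{lem:rare} uses a quantitative form of Zaj\'{\i}\v{c}ek's description of the singular set of a convex function \cite{Zaj}.

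\paragraph{Notation.}
Let $X=[-1,1]^d$, $[m]=\{1,\dots,m\}$ and $t_+=\max(t,0)$. The coordinate vectors are $e_1,\dots,e_d$. We write $\Lip_Q(g)$ for the Lipschitz constant of $g$ on $Q$ with respect to $\|\cdot\|_\infty$, and omit $Q$ when $Q=X$. The space of continuous piecewise linear functions on $X$ is $\PL$. Absolute values of matrices are entrywise. Constants denoted by $C$, or implicit in $\lesssim$, never depend on the accuracy, the sample size or the width.

\section{Preliminaries}

We call a continuous function $\sigma:\bR\to\bR$ \emph{admissible} if its distributional derivative $\sigma''$ is a nonzero finite signed measure. Define
\[
\gamma_*(\sigma)=|\sigma''|(\bR)+\inf_t|\sigma'(t)|,
\]
where the infimum is over points of differentiability. All non-affine activations treated in \cite{LMW} are admissible. Their constant $\gamma(\sigma)$ satisfies $\gamma_*(\sigma)\le2\gamma(\sigma)$, and they require $c>4\gamma(\sigma)+1$. From now on $\sigma$ is admissible.

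A residual network of depth $L$ is
\[
h_0=V(x^T,1)^T,\qquad h_l=h_{l-1}+U_l\sigma(W_lh_{l-1}),\qquad f(x;\theta)=\alpha^Th_L .
\]
The widths of the blocks and of the skip connections are arbitrary. Fully connected networks with $L$ hidden layers are the special case in which each layer writes to new channels. For $c>0$, the norm in \cite[Definition 1]{LMW} can be written as
\begin{equation}\label{eq:norm}
\|\theta\|_c=|\alpha|^T\mathbf n_L,\qquad \mathbf n_0=|V|\mathbf 1,\qquad \mathbf n_l=\mathbf n_{l-1}+|U_l|\big(c|W_l|\mathbf n_{l-1}+\mathbf 1\big).
\end{equation}
In particular,
\begin{equation}\label{eq:weights}
\|\theta\|_c\le\|\theta\|_{c'}\le(c'/c)^L\|\theta\|_c\qquad\text{for }c'\ge c .
\end{equation}

For $f\in C(X)$, define the cost of approximation by
\[
\cC_{c,L}(f,\epsilon)=\inf\big\{\|\theta\|_c:\ \theta\text{ has depth at most }L,\ \|f-f(\cdot;\theta)\|_\infty\le\epsilon\big\},
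\]
and let $\cC_c(f,\epsilon)=\inf_L\cC_{c,L}(f,\epsilon)$. The function norms are
\[
\|f\|_{c,L}=\sup_{\epsilon>0}\cC_{c,L}(f,\epsilon),\qquad \|f\|_c=\sup_{\epsilon>0}\cC_c(f,\epsilon).
\]
The spaces on which they are finite are $\cB_L$ and $\cD_c$. By \eqref{eq:weights}, $\cB_L$ does not depend on $c$. Both norms are lower semicontinuous under uniform convergence. Running networks in disjoint channels gives the triangle inequality, and appending a block gives
\begin{equation}\label{eq:rules}
\|\sigma(g)\|_{c,L+1}\le c\|g\|_{c,L}+1 .
\end{equation}
The functions $1,x_1,\dots,x_d$ have norm at most one at depth zero.

Finally, $\DC$ is the space on which the following seminorm is finite:
\[
[f]=\inf\big\{\max(\Lip u,\Lip v):\ f=u-v,\ u\text{ and }v\text{ convex on }X\big\}.
\]

\section{Passing between ReLU and general activation functions}\label{sec:act}

For lower bounds, it is enough to find a seminorm that ReLU increases by a bounded factor.

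\begin{lemma}\label{lem:transfer}
Let $B\ge1$, and let $\Phi$ be a seminorm on $\PL$ with $\Phi(1)=0$, $\Phi(x_j)\le A$ for all $j$, and $\Phi(g_+)\le B\Phi(g)$ for all $g$. If $c\ge B\gamma_*(\sigma)$, then every $f(\cdot;\theta)$ is a uniform limit of functions $g_n\in\PL$ with $\limsup_n\Phi(g_n)\le A\|\theta\|_c$.
\end{lemma}

\begin{proof}
Choose $t_0$ with $|\sigma'(t_0)|\le\inf|\sigma'|+1/n$. Then
\[
\sigma(t)=\sigma(t_0)+\sigma'(t_0)(t-t_0)+\int_{s>t_0}(t-s)_+\,d\sigma''(s)+\int_{s<t_0}(s-t)_+\,d\sigma''(s).
\]
Replace the integrals by finite sums of no larger total mass. This gives a piecewise linear $\sigma_n$ within $1/n$ of $\sigma$ on $[-n,n]$. It satisfies $\Phi(\sigma_n(g))\le c_n\Phi(g)$ with $c_n=B(\gamma_*(\sigma)+1/n)$. Let $g_n$ be the network with $\sigma_n$ in place of $\sigma$. Then $g_n\to f(\cdot;\theta)$ uniformly, and induction along \eqref{eq:norm} gives $\Phi(g_n)\le A\|\theta\|_{c_n}$.
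\end{proof}

For example, $(u-v)_+=\max(u,v)-v$ shows that $[g_+]\le[g]$. The seminorm $[\cdot]$ is lower semicontinuous by the Arzel\`a--Ascoli theorem. Hence
\begin{equation}\label{eq:dc}
[f]\le\|f\|_c\qquad\text{for }c\ge\gamma_*(\sigma).
\end{equation}

For upper bounds we use the following lemma, proved in Appendix \ref{app:act}.

\begin{lemma}\label{lem:smooth}
The following hold with constants independent of $g$, $g'$, $L$ and $\delta$.
\begin{itemize}
\item[(a)] For each $F\in C_c^\infty(\bR)$, we have $\|F(g)\|_{c,L+1}\le C(1+\|g\|_{c,L})$.
\item[(b)] If $|g|,|g'|\le1$ on $X$, then $\|gg'\|_{c,L+1}\le C(1+\|g\|_{c,L}+\|g'\|_{c,L})$.
\item[(c)] Fix $M\ge1$. For $0<\delta\le1/2$ there is a function $r_\delta$ with $|r_\delta(t)-t_+|\le\delta$ on $[-M,M]$ and $\|r_\delta(g)\|_{c,L+1}\le C\log(1/\delta)(1+\|g\|_{c,L})$.
\end{itemize}
\end{lemma}

\section{Bounded and unbounded depth}\label{sec:depth}

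\begin{theorem}\label{thm:gap}
Let $d\ge2$, $c>0$ and $\eta>0$. There are a function $f^*\in\cD_c$ with values in $[0,1]$, a probability measure $\pi$ on $X$, and constants $C,c'$ such that the following hold for all small $\epsilon>0$.
\begin{itemize}
\item[(a)] If $L\ge C\log(1/\epsilon)$, then $\cC_{c,L}(f^*,\epsilon)\le C$.
\item[(b)] If a network of any depth $L$ and any width satisfies $\|f^*-f(\cdot;\theta)\|_{L^1(\pi)}\le\epsilon$, then
\[
\|\theta\|_{c'}\ge\epsilon^{-\kappa_d+\eta}\qquad\text{and}\qquad\|\theta\|_c\ge C^{-L}\epsilon^{-\kappa_d+\eta}.
\]
\end{itemize}
\end{theorem}

\subsection{A Cantor set with thin slices}

Fix $0<\omega\le1/(8d)$ and a large integer $m$. Put $b=m^d$ and $\rho=1/b$, and assume $\rho\le\omega/m$. For $a\in[m]$ let $y_a=(2a-1-m)/m$. For $i\in[m]^d$ write $y_i=(y_{i_1},\dots,y_{i_d})$. We perturb these grid points to the \emph{sites}
\[
z_i=y_i+\sum_{l=1}^d\xi_l(i_l),\qquad \xi_l(a)\in\bR^d,\quad\|\xi_l(a)\|_\infty\le\frac{\omega}{dm}.
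\]

\begin{lemma}\label{lem:sites}
For all large $m$, the vectors $\xi_l(a)$ can be chosen with the following properties, where $C=C(d,\omega)$.
\begin{itemize}
\item[(a)] Every slab $\{x:|\nu\cdot x-t|\le2\rho\}$ with $\|\nu\|_1=1$ contains at most $H=(C\log m)^d$ sites.
\item[(b)] Let $d=2$. Let $\varphi$ be a difference of two convex functions on $[-1,1]$, each with supremum norm and Lipschitz constant at most $8/\omega$. Then at most $Cm^{3/4}$ sites lie in $\{x:|x_1-\varphi(x_2)|\le m^{-3/2}\}$. The same holds with the coordinates exchanged.
\end{itemize}
\end{lemma}

A random choice works, as shown in Appendix \ref{app:sites}. Fix such sites and let $S_i(x)=z_i+\rho x$. The cubes $Q_i=S_i(X)\subset y_i+(2\omega/m)X$ are disjoint subsets of $X$. Let $\cQ_k$ be the family of the $b^k$ images of $X$ under compositions of $k$ maps $S_i$. We call them \emph{cells}. Each has $b$ children in $\cQ_{k+1}$. For $Q\in\cQ_k$ with center $x_Q$, put
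\[
\Delta_Qf=f(x_Q+\rho^ke_1)-2f(x_Q)+f(x_Q-\rho^ke_1),\qquad \Delta_k(f)=\min_{Q\in\cQ_k}\Delta_Qf .
\]
Let $\pi_k$ be the uniform distribution on the $3b^k$ points occurring in these differences.

\begin{proposition}\label{prop:coarse}
Let $c\ge5b^2\gamma_*(\sigma)$ and $k\ge1$. If $\|f-f(\cdot;\theta)\|_{L^1(\pi_k)}\le\Delta_k(f)/12$, then
\[
\|\theta\|_c\ge\frac14\Big(\frac{b^2}{2H}\Big)^k\Delta_k(f).
\]
\end{proposition}

\begin{proof}
Let $g\in\PL$. Call a cell \emph{crossed} if $g$ takes both signs on it. Define
\begin{gather*}
\beta_Q(g)=\min_{p\in\bR^d}\Lip_Q(g-p\cdot x),\\
\beta_j(g)=\sum_{Q\in\cQ_j}\beta_Q(g),\qquad Z_j(g)=\sum_{Q\in\cQ_j\text{ crossed}}\Lip_Q(g).
\end{gather*}
On a cell that is not crossed, $g_+$ equals $g$ or $0$. Therefore
\begin{equation}\label{eq:one}
\beta_j(g_+)\le\beta_j(g)+Z_j(g).
\end{equation}
We claim that
\begin{equation}\label{eq:two}
Z_{j+1}(g)\le HZ_j(g)+4b^2\beta_j(g).
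\end{equation}
Only crossed cells have crossed children. Take a crossed cell $Q$, rescale it to $X$ while preserving slopes, and put $\Lambda=\Lip_Q(g)>0$. If $\beta_Q(g)>\rho\Lambda/4$, its children contribute at most $b\Lambda\le4b^2\beta_Q(g)$.

Otherwise, the minimizing slope has $\|p\|_1\ge\Lambda/2$, and any two zeros $x,x'$ of $g$ satisfy
\[
|p\cdot(x-x')|\le2\beta_Q(g)\le\rho\|p\|_1 .
\]
The centers of the crossed children then lie in one slab as in Lemma \ref{lem:sites}(a). These children contribute at most $H\Lambda$, which proves \eqref{eq:two}.

Now set
\[
\Phi(g)=\Lip(g)+\sum_{j=0}^k(2H)^{-j}\beta_j(g),\qquad \Sigma=\sum_{j=0}^k(2H)^{-j}Z_j(g).
\]
Summing \eqref{eq:two} and using $Z_0(g)\le\Lip(g)$ gives $\Sigma\le\Sigma/2+2b^2\Phi(g)$. By \eqref{eq:one},
\[
\Phi(g_+)\le\Phi(g)+\Sigma\le5b^2\Phi(g).
\]
Thus Lemma \ref{lem:transfer} applies with $A=1$. Let $g_n$ be the functions it provides.

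The average of $\Delta_Qf(\cdot;\theta)$ over $\cQ_k$ is at least $\Delta_k(f)-6\|f-f(\cdot;\theta)\|_{L^1(\pi_k)}\ge\Delta_k(f)/2$. Since $\Delta_Qg\le2\rho^k\beta_Q(g)$, we get
\begin{equation}\label{eq:test}
\liminf_n\beta_k(g_n)\ge\tfrac14b^{2k}\Delta_k(f).
\end{equation}
The proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Take $\omega=1/(8d)$. Fix $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1/2,1/2]$. Define $T:\bR^d\to\bR^d$ by
\[
T(x)=\frac1\rho\sum_{l=1}^d\sum_{a=1}^m\chi\big(m(x_l-y_a)\big)\big[(x_l-y_a)e_l-\xi_l(a)\big].
\]
On $Q_i$ the cutoff equals one for $a=i_l$ and zero otherwise. Hence $T=S_i^{-1}$ on $Q_i$.

Each coordinate of $T$ is a combination of $2dm$ terms with coefficients at most $1/(\rho m)$. Each term is $\chi(t)$ or $t\chi(t)$, evaluated at $t=m(x_l-y_a)$. Suppose the coordinates of a map $g:X\to\bR^d$ have norm at most $G\ge1$. By Lemma \ref{lem:smooth}(a), those of $T\circ g$ have norm at most $C_0m^{d+1}G$ with one more layer. Here $C_0\ge1$ does not depend on $m$.

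Put $F(t)=t^2\chi(t/2)$, so that $0\le F\le4$. With $T^j$ the $j$-th iterate of $T$, define
\[
f^*(x)=\frac15\sum_{j=0}^\infty\tau^jF\big((T^jx)_1\big),\qquad\tau=\frac1{2C_0m^{d+1}} .
\]
We may assume $\tau\le1/9$, so $0\le f^*\le1$. The $j$-th term has norm $O(2^{-j})$ at depth $j+1$, and it is bounded by $\tau^j$. This proves (a) and $f^*\in\cD_c$.

Let $Q\in\cQ_k$. For $j\le k$, the map $T^j$ sends $Q$ affinely into $X$, so the $j$-th term is convex on $Q$. For $j=k$, it sends the three points of $\Delta_Q$ to $0$ and $\pm e_1$. Thus
\[
5\Delta_k(f^*)\ge2\tau^k-8\sum_{j>k}\tau^j\ge\tau^k .
\]
Let $\pi=\sum_{k\ge1}\pi_k/(k(k+1))$. Take the largest $k$ with $k(k+1)\epsilon\le\tau^k/60$, so that $k\sim\log(1/\epsilon)/\log(1/\tau)$. With $c'=\max(c,5b^2\gamma_*(\sigma))$, Proposition \ref{prop:coarse} gives
\[
\|\theta\|_{c'}\ge\frac1{20}\Big(\frac{m^{d-1}}{4C_0H}\Big)^k=\epsilon^{-\kappa+o(1)},\qquad \kappa=\frac{\log\big(m^{d-1}/(4C_0H)\big)}{\log(2C_0m^{d+1})}.
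\]
Since $H=(C\log m)^d$, we can fix $m$ so that $\kappa>\kappa_d-\eta$. The second bound in (b) follows from \eqref{eq:weights}.
\end{proof}

\begin{remark}
The lower bound also holds when the approximating network uses a different admissible activation. Moreover, $\Phi$ vanishes on constants, so only the paths that start at $x_1,\dots,x_d$ enter the proof. The second bound in (b) therefore holds for the ordinary path norm, even if biases are free.
\end{remark}

\subsection{The optimal exponent in the plane}

\begin{theorem}\label{thm:upper}
Let $d=2$, $c>0$ and $L\ge3$. There is $C=C(\sigma,c,L)$ such that every $f$ with $f(0)=0$ and $[f]\le1$ satisfies
\[
\cC_{c,L}(f,\epsilon)\le C\epsilon^{-\frac13-\frac2{L-2}},\qquad0<\epsilon\le1/2 .
\]
\end{theorem}

By \eqref{eq:dc}, this applies to residual networks of any depth. Together with Theorem \ref{thm:gap}, it gives, for $d=2$ and $c\ge\gamma_*(\sigma)$,
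\[
\lim_{L\to\infty}\ \sup_{f\in\cD_c}\ \limsup_{\epsilon\to0}\frac{\log\cC_{c,L}(f,\epsilon)}{\log(1/\epsilon)}=\frac13 .
\]

The proof is in Appendix \ref{app:upper}. We round the derivative of a convex function in one direction to multiples of $\mu$, which costs about $1/\mu$ at depth two. After averaging over the direction, the remainder has Lipschitz constant about $\mu$ in all directions. Approximating it costs about $\mu^2/\epsilon$. The two costs balance at $\mu=\epsilon^{1/3}$.

\begin{remark}\label{rem:count}
In the plane, a bounded set in $\DC$ has a uniform $\epsilon$-net of size $e^{O(1/\epsilon)}$ \cite{Bro}. By \eqref{eq:lookup} below with $N\asymp\epsilon^{-1/2}$, networks of depth $L$ and norm $\epsilon^{-O(1/L)}$ already contain $e^{\Omega(1/\epsilon)}$ functions that are $\epsilon$-separated. Comparing these covering numbers therefore cannot give Theorem \ref{thm:gap}.
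\end{remark}

\subsection{A priori estimates}

The gap is visible in the risk of the estimator studied in \cite{LMW}. Take $n$ noiseless samples from a distribution $\pi$. Let $R$ and $\hat R_n$ be the population and empirical risks for the loss $\frac12(\mathcal Tf(x;\theta)-f^*(x))^2$, where $\mathcal T$ truncates to $[0,1]$. Let
\[
J(\theta)=\hat R_n(\theta)+\lambda_n\|\theta\|_c,\qquad\lambda_n=\frac{(8\gamma(\sigma)+2)\sqrt{2\ln(2d+2)}+1}{\sqrt n}.
\]
Let $\hat\theta_n$ minimize $J$ to within $\lambda_n$ over all networks, and let $\hat\theta_{n,L}$ do so over all networks of depth $L$.

\begin{corollary}\label{cor:risk}
Let $d=2$, and let $\sigma$ and $c$ satisfy the hypotheses of \cite[Theorem 6]{LMW}. For every $\eta>0$ there are $f^*$, $\pi$ and $L_0$ such that
\[
R(\hat\theta_n)\lesssim\sqrt{\ln(7/\delta)/n},\qquad R(\hat\theta_{n,L})\gtrsim n^{-3/7-\eta}.
\]
The first bound holds with probability $1-\delta$. The second holds for every sample and every fixed $L\ge L_0$.
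\end{corollary}

The proof is in Appendix \ref{app:risk}. The corollary concerns this choice of $\lambda_n$, and is not a minimax lower bound.

\section{Convex functions}\label{sec:convex}

For ReLU in one dimension, $\cD_c=\DC$ for every $c\ge1$. One might hope that unbounded depth restores this description in the plane. The next theorem rules this out for every $c>1$.

\begin{theorem}\label{thm:convex}
Let $d\ge2$. There is a Lipschitz convex function $f^\sharp$ on $X$ such that, for every admissible $\sigma$ and every $c>\gamma_*(\sigma)$,
\[
\cC_c(f^\sharp,\epsilon)\ge\epsilon^{-\kappa}\qquad\text{for all small }\epsilon>0.
\]
The exponent $\kappa>0$ depends only on $d$ and $c/\gamma_*(\sigma)$, and tends to $\kappa_d$ as this ratio tends to infinity.
\end{theorem}

For $d=2$, Theorem \ref{thm:upper} shows that no convex Lipschitz function has an exponent larger than $1/3$. The proof uses two results from Appendix \ref{app:convex}. The first constructs convex functions that bend on every cell. The second replaces Proposition \ref{prop:coarse} when $c$ is close to $\gamma_*(\sigma)$.

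\begin{lemma}\label{lem:convex}
For every choice of sites, there is a Lipschitz convex function $f$ with
\[
\Delta_k(f)\ge k^{-2}(1-4d\omega)^km^{-(d+1)k}\qquad\text{for all }k\ge1 .
\]
\end{lemma}

\begin{proposition}\label{prop:fine}
Let $d=2$ and $1<t<B$. For all small $\omega$ and all $m\ge m_0(\omega)$, there is $A>0$ with the following property. If $c\ge B\gamma_*(\sigma)$, $k\ge1$ and $\|f-f(\cdot;\theta)\|_{L^1(\pi_k)}\le\Delta_k(f)/12$, then
\[
\|\theta\|_c\ge\frac1{4A}(tm^3)^k\Delta_k(f).
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
We apply Lemma \ref{lem:convex} to two countable families of sites. The first has $\omega=1/(8d)$ and all large $m$, in dimension $d$. The second is planar and has one member for each $n\ge1$. It is chosen by Proposition \ref{prop:fine} with $t=1+1/n$ and $B=1+2/n$, and with $\omega$ so small that $t(1-8\omega)>1$. We regard the planar functions as functions of $(x_1,x_2)$.

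Let $f^\sharp$ be the sum of all these functions, with positive coefficients small enough for convergence in the Lipschitz norm. Second differences of convex functions are nonnegative. So $f^\sharp$ satisfies each of the bounds of Lemma \ref{lem:convex} up to a constant factor. For the planar bounds we restrict to $x_3=\dots=x_d=0$, which does not increase the norm of a network.

Given $c>\gamma_*(\sigma)$, choose $n$ with $1+2/n\le c/\gamma_*(\sigma)$. Take the largest $k$ for which the corresponding lower bound on $\Delta_k(f^\sharp)$ is at least $12\epsilon$. Proposition \ref{prop:fine} gives
\[
\cC_c(f^\sharp,\epsilon)\gtrsim k^{-2}\big(t(1-8\omega)\big)^k .
\]
Since $k\asymp\log(1/\epsilon)$, this is a positive power of $1/\epsilon$. If $c\ge5m^{2d}\gamma_*(\sigma)$, the first family and Proposition \ref{prop:coarse} give, in the same way, every exponent below
\[
\log\big(m^{d-1}/(4H)\big)\big/\log(2m^{d+1}).
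\]
This quantity tends to $\kappa_d$ as $m\to\infty$.
\end{proof}

\section{Conclusion}

Under path-based norms, unbounded depth saves a fixed power of the accuracy over every fixed depth. In the plane this power is exactly $1/3$. The resulting function space depends on the weight in the norm, and it does not contain all Lipschitz convex functions.

Several questions remain open. For $d\ge3$ we have no upper bound matching $\kappa_d$. Theorem \ref{thm:convex} excludes the endpoint $c=\gamma_*(\sigma)$, which for ReLU is the unweighted path norm at unbounded depth. Finally, we do not have an intrinsic description of $\cD_c$. Proposition \ref{prop:coarse} suggests that such a description must account for where the curvature of a function lies, as well as for its size.

\appendix

\section{Proofs for Section \ref{sec:act}}\label{app:act}

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
(a) Let $\zeta$ be a real Schwartz function whose Fourier transform has compact support in $\bR\setminus\{0\}$. It has Schwartz primitives of every order. So $\psi=\zeta*\sigma$ is the convolution of a Schwartz function with $\sigma''$. It is integrable, and $\hat\psi(s)=-s^{-2}\hat\zeta(s)\widehat{\sigma''}(s)$. The continuous function $\widehat{\sigma''}$ is nonzero at some $s>0$. Hence we can choose $\zeta$ so that $\int_0^\infty\hat\psi(s)\,ds/s=1$. By conjugation, the same holds for $\hat\psi(-s)$.

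Write $\psi_w(t)=w\psi(wt)$, and similarly $\zeta_w$. Fourier inversion gives, for all $t\in\bR$,
\[
F(t)=\int_0^\infty(F*\psi_w)(t)\frac{dw}w=\int_0^\infty\!\!\int_\bR(F*\zeta_w)(y)\,\sigma\big(w(t-y)\big)\,dy\,dw .
\]
Let $I(w)=\int|F*\zeta_w|(y)\,(1+w+w|y|)\,dy$. For $w\le1$ we have $I(w)\le C$. For $w\ge1$, moving three derivatives from $\zeta$ to $F$ gives $I(w)\le Cw^{-2}$. By \eqref{eq:rules}, the triangle inequality and lower semicontinuity,
\[
\|F(g)\|_{c,L+1}\le C(1+\|g\|_{c,L})\int_0^\infty I(w)\,dw .
\]

(b) Write $4gg'=(g+g')^2-(g-g')^2$, and apply (a) with $F(t)=t^2$ on $[-2,2]$.

(c) Take a nonnegative $\varphi\in C_c^\infty(1/2,2)$ with $\sum_{j\in\mathbb Z}\varphi(2^jt)=1$ for $t>0$. With $F(t)=t\varphi(t)$ we have $t_+=\sum_j2^{-j}F(2^jt)$. Let $r_\delta$ be the sum of the terms with $\delta/4\le2^{-j}\le2M$. Its error on $[-M,M]$ is at most $\delta$. By (a), each of its $O(\log(1/\delta))$ terms contributes at most $C(2^{-j}+\|g\|_{c,L})$.
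\end{proof}

\section{Proofs for Section \ref{sec:depth}}

\subsection{Proof of Lemma \ref{lem:sites}}\label{app:sites}

Choose all coordinates of all $\xi_l(a)$ independently and uniformly in $[-\omega/(dm),\omega/(dm)]$. We use the following Chernoff bound. If independent events have total probability $E$, then at least $r$ of them occur with probability at most $e^{2E-r}$.

(a) There is a family of $m^{O(1)}$ slabs $\{|\nu\cdot x-t|\le3\rho\}$, with $\|\nu\|_1=1$, such that the part in $X$ of each slab in the statement lies in one of them. Fix a member, and choose $j$ with $|\nu_j|\ge1/d$. A site $z_i$ can lie in it only if $|\nu\cdot y_i-t|\le1/m$. There are $O(m^{d-1})$ such indices.

Fix $l$, and condition on everything except the $j$-th coordinates of $\xi_l(1),\dots,\xi_l(m)$. Each candidate lies in the slab with probability $O(\rho m)$. Let $E_a$ be the event that some site with $i_l=a$ does. These events are independent and have total probability $O(m^d\rho)=O(1)$.

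Now take a union bound over the slabs and over $l$. With probability $1-o(1)$, each index $i_l$ takes at most $C\log m$ values among the sites of any one slab. This proves (a).

(b) Uniformly bounded and uniformly Lipschitz convex functions on $[-1,1]^k$ have a uniform $\delta$-net of size $\exp(O(\delta^{-k/2}))$ \cite{Bro}. So the functions $\varphi$ have an $m^{-3/2}$-net of size $\exp(O(m^{3/4}))$, consisting of functions of the same kind. Fix $\varphi$ in the net. Condition on everything except the first coordinates of $\xi_2(1),\dots,\xi_2(m)$. The second coordinates of all sites are then fixed.

Since $\varphi$ is Lipschitz, in each row $i_2=a$ only $O(1)$ sites can lie in $\{|x_1-\varphi(x_2)|\le2m^{-3/2}\}$. Each does so with probability $O(m^{-1/2})$, and the rows are independent. So at least $r$ rows contribute with probability at most $\exp(O(m^{1/2})-r)$. Take $r=Cm^{3/4}$ and a union bound over the net. The same argument applies with the coordinates exchanged. \qed

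\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

In this subsection $d=2$. We first bound the cost of a Lipschitz remainder.

\begin{lemma}\label{lem:lip}
Let $n\ge1$, $r(0)=0$, $\Lip(r)\le\mu$ and $0<\epsilon\le\mu$. Then
\[
\cC_{c,n+2}(r,\epsilon)\le C_n\,\mu\,(\mu/\epsilon)^{1+2/n}.
\]
\end{lemma}

\begin{proof}
Take a nonnegative $\psi_1\in C_c^\infty(-1,1)$ whose integer translates sum to one. Put $\psi(x)=\psi_1(x_1)\psi_1(x_2)$. Let $\cS_N$ be the set of functions $\sum_{i\in\mathbb Z^2}a_i\psi(Nx-i)$ with $|a_i|\le1$. We claim that, for every integer $K\ge2$,
\begin{equation}\label{eq:lookup}
\|g\|_{c,j+2}\le C_jKN^2\qquad\text{for }N=K^j,\ g\in\cS_N .
\end{equation}
For $j=0$ only nine terms matter on $X$, and Lemma \ref{lem:smooth}(a,b) applies.

For $j\ge1$ put $M=N/K$, and split $\mathbb Z^2$ into its $16K^2$ residue classes $I$ modulo $4K$. Let $v_I=\sum_{i\in I}\psi(Nx-i)$. On $X$ this is a product of two univariate functions, each a sum of $O(M)$ bumps of norm $O(N)$. Hence $\|v_I\|_{c,2}\le CMN$.

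The points $i/N$, $i\in I$, are $4/M$ apart. So each coarse bump $\psi(Mx-i')$ meets the support of at most one $\psi(Nx-i)$ with $i\in I$. Give it the coefficient $a_i$ in that case, and zero otherwise. This defines $u_I\in\cS_M$, equal to $a_i$ on the support of $\psi(Nx-i)$. Thus $g=\sum_Iu_Iv_I$. By Lemma \ref{lem:smooth}(b) and induction,
\[
\|g\|_{c,j+2}\le CK^2\big(C_{j-1}KM^2+MN\big)\le C_jKN^2 .
\]

Now set $r_0=r$ and $r_{j+1}=r_j-\sum_ir_j(i/K^j)\psi(K^jx-i)$, where the sum is over $i/K^j\in X$. The partition of unity gives $\Lip(r_{j+1})\le C\Lip(r_j)$ and $\|r_{j+1}\|_\infty\le K^{-j}\Lip(r_j)$. Hence $\|r_j\|_\infty\le C_j\mu K^{1-j}$. By \eqref{eq:lookup},
\[
\|r-r_{n+1}\|_{c,n+2}\le C_n\mu K^{n+2},\qquad\|r_{n+1}\|_\infty\le C_n\mu K^{-n}.
\]
Choose $K\asymp(\mu/\epsilon)^{1/n}$ so that the last quantity is at most $\epsilon/2$.
\end{proof}

The next lemma says that, along most lines, a small change in the directional derivative forces a small change in the whole gradient.

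\begin{lemma}\label{lem:direction}
Let $0<\epsilon\le1/2$ and $\epsilon\le\mu\le1$. Let $f$ be smooth and convex on $\bR^2$, with $\|\nabla f\|_2\le1$ and $\|\nabla^2f\|\le C/\epsilon$. For a unit vector $e$, let $D(x,e)$ be the maximum of $\|\nabla f(x+te)-\nabla f(x)\|_2$ over all $|t|\le4$ with $|\partial_ef(x+te)-\partial_ef(x)|\le\mu$. Then, for every $x$,
\[
\int_{\mathbb S^1}D(x,e)\,de\lesssim\mu\log^2(1/\epsilon).
\]
\end{lemma}

\begin{proof}
Translate $x$ to $0$ and subtract the tangent plane there. We obtain a convex $u\ge0$ with $u(0)=0$, whose gradient $p$ satisfies $\|p\|_2\le2$. By symmetry it suffices to consider $t>0$. The values $t\le\epsilon\mu$ contribute $O(\mu)$. The others are covered by $O(\log(1/\epsilon))$ intervals $[r/2,r]$.

Fix one interval and $\Lambda\ge\mu$. Let $E$ be the set of directions $e$ for which some point $z=te$, $t\in[r/2,r]$, has $p(z)\cdot e\le\mu$ and $\|p(z)\|_2\ge\Lambda$. Such a point satisfies $0\le u(z)\le p(z)\cdot z\le\mu r$. If $e'\in E$ has the point $z'$, convexity gives
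\[
p(z)\cdot z'\le u(z')-u(z)+p(z)\cdot z\le2\mu r .
\]
So the unit vector $\nu=p(z)/\|p(z)\|_2$ satisfies $\nu\cdot e\ge0$, and $\nu\cdot e'\le4\mu/\Lambda$ for all $e'\in E$.

Let $G$ be the convex hull of $E\cup\{0\}$. We have shown that every segment $[0,e]$ with $e\in E$ lies within distance $4\mu/\Lambda$ of the boundary of $G$. The part of a planar convex set within distance $\delta$ of its boundary has area at most $\delta$ times the perimeter. The perimeter of $G$ is bounded, and the segments cover area $|E|/2$. Hence $|E|\le C\mu/\Lambda$. Integrate over $\Lambda\in[\mu,2]$ and sum over the intervals.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
It suffices to treat a convex $f$ with $f(0)=0$ and $\Lip(f)\le1$, and to reach error $O(\epsilon)$. Extend $f$ to $\bR^2$ by its tangent planes and mollify at scale $\epsilon$. Then Lemma \ref{lem:direction} applies. Let $\mu=1/M$, where $M=\lceil\epsilon^{-1/3}\rceil$.

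For a unit vector $e$, use coordinates $x=se+ye^\perp$, and define
\[
\phi_q(y)=\min_{|s|\le2}\big(f(s,y)-qs\big),\qquad\ell_j=j\mu s+\phi_{j\mu}(y),\qquad f_e=\max_{|j|\le M}\ell_j .
\]
The function $\phi_q(y)$ is convex and $1$-Lipschitz in $y$, and concave in $q$. Let $\bar f$ be the average of $f_e$ over $e\in\mathbb S^1$.

\smallskip\noindent\textbf{(1) The cost of $\bar f$.}
The differences $\ell_{j+1}-\ell_j$ are nonincreasing in $j$. Hence
\[
f_e=\ell_{-M}+\sum_{j=-M}^{M-1}(\ell_{j+1}-\ell_j)_+ .
\]
On $[-2,2]$, each $\phi_{j\mu}$ is a bounded affine function plus an integral of ReLUs of total mass at most two. Replace the inner and outer ReLUs by $r_\delta$ from Lemma \ref{lem:smooth}(c), with $\delta=\epsilon\mu$. The total error is $O(\epsilon)$. Averaging over $e$ gives
\[
\cC_{c,2}(\bar f,C\epsilon)\lesssim\mu^{-1}\log^2(1/\epsilon).
\]

\smallskip\noindent\textbf{(2) The remainder.}
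Fix $x=(s,y)\in X$ and put $q^*=\partial_ef(x)\in[-1,1]$. The concave function $q\mapsto qs+\phi_q(y)$ is at most $f(x)$, with equality at $q^*$. So the maximum defining $f_e(x)$ is attained at some $q=j\mu$ with $|q-q^*|\le\mu$.

Let $x'=(s',y)$ attain the minimum defining $\phi_q(y)$. If $|s'|<2$, then $\partial_ef(x')=q$. If $|s'|=2$, convexity shows that $\partial_ef(x')$ lies between $q^*$ and $q$. In both cases $|\partial_ef(x')-q^*|\le\mu$.

The smooth function $f(s',\cdot)-qs'$ touches the convex function $\phi_q$ from above at $y$. Hence $\phi_q'(y)=\partial_{e^\perp}f(x')$. So $(q,\partial_{e^\perp}f(x'))$ is a subgradient of $f_e$ at $x$, and it lies within $\mu+D(x,e)$ of $\nabla f(x)$. By Fubini's theorem and Lemma \ref{lem:direction},
\[
\Lip(f-\bar f)\lesssim\mu\log^2(1/\epsilon).
\]

The value of $f-\bar f$ at $0$ is bounded. Subtract it and apply Lemma \ref{lem:lip} with $n=L-2$. The cost of the remainder is at most $\epsilon^{-1/3-4/(3n)}$ times a power of $\log(1/\epsilon)$. Both costs are $O(\epsilon^{-1/3-2/n})$.
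\end{proof}

\subsection{Proof of Corollary \ref{cor:risk}}\label{app:risk}

Take $f^*$ and $\pi$ from Theorem \ref{thm:gap}, with a small $\eta'$ in place of $\eta$. By \cite[Theorem 6 and the proof of Proposition 9]{LMW}, with probability $1-\delta$ every $\theta$ satisfies
\[
R(\theta)\le\hat R_n(\theta)+(\|\theta\|_c+1)\lambda_n+\sqrt{2\ln(7/\delta)/n}.
\]
This bound is independent of the size, and the classes are nested, so it holds for all sizes at once. Since $\inf J\le\lambda_n\|f^*\|_c$, the first claim follows.

For $L\ge L_0(\eta')$, apply Theorem \ref{thm:upper} with $\epsilon\asymp\lambda_n^{3/7}$. It gives $J(\hat\theta_{n,L})\lesssim\lambda_n^{6/7-\eta'}$, and hence $\|\hat\theta_{n,L}\|_c\lesssim\lambda_n^{-1/7-\eta'}$.

Since $\mathcal Tg=g_+-(g-1)_+$, truncation increases the seminorm $\Phi$ of Proposition \ref{prop:coarse} by a factor of at most $10b^2$. So Theorem \ref{thm:gap}(b) holds for truncated networks, up to a constant factor. Their $L^1(\pi)$ error is at most $\sqrt{2R}$. Therefore
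\[
R(\hat\theta_{n,L})\gtrsim\lambda_n^{2(1/7+\eta')/(1/3-\eta')}\gtrsim n^{-3/7-\eta}
\]
for small enough $\eta'$. \qed

\section{Proofs for Section \ref{sec:convex}}\label{app:convex}

\subsection{Proof of Lemma \ref{lem:convex}}

Put $s=(1-4d\omega)/m$. Let $f$ be convex on $\bR^d$, with all subgradients in $[-1,1]^d$. Define $F$ on the union of the cubes $Q_i$ by
\[
F(x)=\tfrac12\|y_i\|_2^2+y_i\cdot(x-y_i)+\rho s\,f(S_i^{-1}x),\qquad x\in Q_i .
\]
At $x\in Q_i$, this piece has the supporting slopes $y_i+sp$, where $p\in\partial f(S_i^{-1}x)$. They lie in $[-1,1]^d$.

We check that the corresponding planes also lie below $F$ at every $x'\in Q_j$, $j\ne i$. Write $v=y_j-y_i$, $x=y_i+a$ and $x'=y_j+a'$. Then $\|a\|_\infty,\|a'\|_\infty\le2\omega/m$. The coordinates of $v$ are multiples of $2/m$, so $\frac12\|v\|_2^2\ge\|v\|_1/m$ and $\|v\|_1\ge2/m$. Using also $\rho\le\omega/m$, we get
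\begin{align*}
F(x')-F(x)-(y_i+sp)\cdot(x'-x)
&\ge\tfrac12\|v\|_2^2+v\cdot a'-sp\cdot v-sp\cdot(a'-a)-2d\rho s\\
&\ge\frac{\|v\|_1}m\big(1-2\omega-sm-2d\omega-d\omega\big)\ge0 .
\end{align*}
The supremum of all these planes is therefore a convex extension $\mathcal Af$ of $F$ to $\bR^d$. Its subgradients again lie in $[-1,1]^d$.

Let $f_0(x)=|x_1|$ and $f_k=\mathcal A^kf_0$. On each cell of $\cQ_k$, the function $f_k$ is an affine function plus $(\rho s)^k$ times a rescaled copy of $f_0$. Hence $\Delta_k(f_k)=2(\rho s)^k$. The function $\sum_{k\ge1}k^{-2}(f_k-f_k(0))$ has the required properties. \qed

\subsection{Proof of Proposition \ref{prop:fine}}

Here $d=2$, and all convex functions are Lipschitz. For a convex $u$ and a square $Q$, let $K_Q(u)$ be the smallest closed axis-parallel rectangle containing $\nabla u(x)$ at all interior points $x$ of $Q$ where $u$ is differentiable. For a rectangle $K$, let $w(K)$ be the sum of its width and height. Write $w_Q(u)=w(K_Q(u))$. We abbreviate $K_{Q_i}$ and $w_{Q_i}$ to $K_i$ and $w_i$.

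\begin{lemma}\label{lem:pack}
Let $u$ be convex on $X$, and suppose that $K_i(u)\subset K$ for all $i$ in a set $I$. Then
\[
\sum_{i\in I}w_i(u)\le(1+C\omega)\,m\,w(K),
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Replace $u$ by the supremum of its tangent planes over the cells $Q_i$, $i\in I$. This leaves $u$ unchanged on those cells. It is now defined on $\bR^2$, with all subgradients in $K$. Put $D_i=y_i+(3/m)X$.

Let $Q_{i'}$ be the right neighbor of $Q_i$. Points $x\in Q_i$ and $x'\in Q_{i'}$ lie in $D_i$, and satisfy $x_1'-x_1\ge1/m$ and $|x_2'-x_2|\le4\omega/m$. Monotonicity of $\nabla u$ gives
\[
\partial_1u(x)-\partial_1u(x')\le4\omega\,w_{D_i}(u).
\]
Along a row, the widths of the rectangles $K_i(u)$ therefore sum to at most the width of $K$ plus $4\omega\sum_iw_{D_i}(u)$, where $i$ runs over the row. The same holds for the heights along a column. So
\[
\sum_iw_i(u)\le m\,w(K)+8\omega\sum_iw_{D_i}(u).
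\]

Let $\delta_{ij}=u(y_i+12e_j/m)-2u(y_i)+u(y_i-12e_j/m)$. The square $y_i+(6/m)X$ lies in the convex hull of the four points $y_i\pm12e_j/m$. On this square, $u$ minus a supporting plane at $y_i$ thus takes values in $[0,\delta_{i1}+\delta_{i2}]$. By convexity, $w_{D_i}(u)\le Cm(\delta_{i1}+\delta_{i2})$.

The sum of $\delta_{i1}$ along a row telescopes and is at most $72w(K)/m$. The same holds for $\delta_{i2}$ along a column. Hence $\sum_iw_{D_i}(u)\le Cm\,w(K)$.
\end{proof}

\begin{lemma}\label{lem:rare}
Let $m\ge m_0(\omega)$. If $u$ is convex and $w_X(u)\le W$, then at most $\omega m$ indices $i$ have $w_i(u)>\omega W$.
\end{lemma}

\begin{proof}
After scaling and subtracting an affine function, we have $W=1$, $\Lip(u)\le1$ and $u(0)=0$. For $|q|\le1$, put $\phi_q(x_2)=\min_{|x_1|\le1}(u(x)-qx_1)$. This function is convex, $1$-Lipschitz and bounded by $2$.

Suppose that the width of $K_i(u)$ exceeds $\omega/2$. The interior of its horizontal side contains two consecutive multiples $q<q'$ of $\omega/4$. A convex combination of two tangent planes at points of $Q_i$ gives an affine minorant of $u$ with first slope $q$. At the center $x=z_i$, this minorant is within $2\rho$ of $u$. Hence
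\[
u(x)-qx_1-2\rho\le\phi_q(x_2)\le u(x)-qx_1 ,
\]
and the same holds for $q'$. With $\varphi=4(\phi_q-\phi_{q'})/\omega$, we obtain $|x_1-\varphi(x_2)|\le8\rho/\omega\le m^{-3/2}$.

There are $O(1/\omega)$ choices of $q$. By Lemma \ref{lem:sites}(b), each accounts for at most $C(\omega)m^{3/4}$ indices. Heights are treated in the same way. The total is at most $\omega m$ for large $m$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fine}]
For $g\in\PL$, define the seminorms
\begin{gather*}
N_Q(g)=\inf\{w_Q(u)+w_Q(v):\ g=u-v\text{ on }Q,\ u\text{ and }v\text{ convex on }Q\},\\
N_j(g)=\sum_{Q\in\cQ_j}N_Q(g).
\end{gather*}
Then $\beta_Q\le N_Q$, $N_0(g)\le8[g]$ and $Z_0(g)\le2[g]$.

\smallskip\noindent\textbf{(1) One generation.}
We claim that, for small $\omega$,
\begin{equation}\label{eq:fine}
\begin{aligned}
N_{j+1}(g_+)&\le m\big[(1+\delta)N_j(g)+\delta Z_j(g)\big],\\
Z_{j+1}(g)&\le m\big[3N_j(g)+\delta Z_j(g)\big],
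\end{aligned}
\end{equation}
where $\delta=C\omega$ and $C$ is absolute. By rescaling each cell, it suffices to take $j=0$. Write $g=u-v$ with $u,v$ convex. Put $a=w_X(u)+w_X(v)$ and $\Lambda=\Lip(g)$. If $X$ is not crossed, then $g_+$ equals $g$ or $0$, and Lemma \ref{lem:pack} proves the claim.

Suppose $X$ is crossed. Put $\bar u=\max(u,v)$, so that $g_+=\bar u-v$. Every gradient of $\bar u$ lies in $K_X(u)\cup K_X(v)$. These two rectangles contain points at $\ell_1$ distance at most $\Lambda$. Hence $w_X(\bar u)\le W:=a+\Lambda$.

Let $I$ be the set of $i$ such that $g>0$ somewhere in $Q_i$. For $i\in I$, the rectangle $K_i(\bar u)$ meets $K_X(u)$. If $w_i(\bar u)\le\omega W$, it therefore lies in $K_X(u)$ enlarged by $\omega W$ on every side, and Lemma \ref{lem:pack} applies. By Lemma \ref{lem:rare}, there are at most $\omega m$ other indices, and each has $w_i(\bar u)\le W$. Thus
\begin{equation}\label{eq:alive}
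\sum_{i\in I}w_i(\bar u)\le(1+C\omega)\,m\,w_X(u)+C\omega mW .
\end{equation}

For $i\in I$ we have $N_{Q_i}(g_+)\le w_i(\bar u)+w_i(v)$, and for $i\notin I$ we have $N_{Q_i}(g_+)=0$. If $Q_i$ is crossed, then $i\in I$, and $K_i(\bar u)$ meets both $K_i(u)$ and $K_i(v)$. In that case
\[
\Lip_{Q_i}(g)\le w_i(u)+w_i(\bar u)+w_i(v).
\]
Sum these bounds, using \eqref{eq:alive} for $\bar u$ and Lemma \ref{lem:pack} for $u$ and $v$. Taking the infimum over $u,v$ proves \eqref{eq:fine}.

\smallskip\noindent\textbf{(2) All generations.}
Put
\[
\Psi(g)=\sum_{j=1}^k(t/m)^jN_j(g),\qquad\Sigma=\sum_{j=0}^k(t/m)^jZ_j(g).
\]
Choose $\omega$ so small that $t\delta\le1/2$ and $t(1+\delta+6t\delta)\le B$. The second inequality in \eqref{eq:fine} gives
\[
\Sigma\le2Z_0(g)+6t\big(N_0(g)+\Psi(g)\big).
\]
The first then gives
\[
\Psi(g_+)\le t(1+\delta)\big(N_0(g)+\Psi(g)\big)+t\delta\Sigma\le B\Psi(g)+(8B+2)[g].
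\]

Let $A=(8B+2)/(B-1)$ and $\Phi(g)=A[g]+\Psi(g)$. Since $[g_+]\le[g]$, we have $\Phi(g_+)\le B\Phi(g)$. Also $\Phi(1)=0$ and $\Phi(x_j)\le A$. Apply Lemma \ref{lem:transfer}, and use \eqref{eq:test} with $b=m^2$:
\[
A\|\theta\|_c\ge(t/m)^k\liminf_n\beta_k(g_n)\ge\tfrac14(tm^3)^k\Delta_k(f).\qedhere
\]
\end{proof}

\end{document}
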